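# Nash Equilibrium Seeking in Convex Graphical Games with Scalar Actions: Connectivity Determines the Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Nash equilibrium seeking in $N$-player graphical games with scalar actions, convex costs and Lipschitz gradients. No monotonicity is assumed. A min-cut parameter $\lambda$ of the interference graph is introduced, and a communication tree is designed from it. A deterministic distributed algorithm on this tree finds an $\epsilon$-Nash equilibrium with at most $(65N/\epsilon^2)^{\lambda+2}$ gradient evaluations per player and bits per link, whatever the degrees. Conversely, on every fixed graph with $\lambda>108$, even a centralized randomized algorithm needs $\Omega(\epsilon^{1-\lambda/108})$ evaluations as $\epsilon\to0$. Hence polynomially many evaluations suffice on a family of interference graphs if and only if $\lambda$ is bounded on it. The same holds when only cost values can be evaluated. Local computation is not counted.

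## I. Introduction

In a graphical game, each cost depends only on the player's own action and on those of its neighbors in an *interference graph*. The hope behind this model is that sparse interference reduces the information needed to reach an equilibrium. Distributed algorithms usually realize this hope by assuming a monotone pseudo-gradient. That condition involves all the costs together, and it is what makes the algorithms converge. What the graph contributes by itself has remained unclear.

We settle this question for scalar actions. For every interference graph, we determine the exponent of the query complexity up to absolute constants.

*Literature review.* Salehisadaghiani and Pavel [1] design a communication graph from the interference graph so that players exchange only the estimates they require. They prove convergence for strictly monotone games with scalar actions. The framework of [2] allows general assignments of estimates in strongly monotone games.

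Without monotonicity, dynamic programming on trees [3] is exponential in the maximum degree. In [4], this dependence is removed for tree-structured payoffs that are sums of small terms. Games of constant degree can be learned entirely with polynomially many queries [5]. Computational hardness is known for several sparse graph families [6]–[8]. Exponential query lower bounds are known for unstructured fixed-point problems and games [9]–[11]. None of these results identifies the interference graphs on which few queries suffice.

*Contributions.* We use the model of [1] without monotonicity, and show that the deciding quantity is the connectivity $\lambda$ of Definition 2.

1. On every graph, $(65N/\epsilon^2)^{\lambda+2}$ evaluations per player suffice (Theorem 1). A player of large degree never has to explore its whole cost function.
2. On every graph, the exponent of $1/\epsilon$ is at least $\lambda/108-1$ (Theorem 3).

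Neither degree nor treewidth gives the right answer. Trees and cacti have bounded $\lambda$ at any degree, while some graphs of treewidth two have arbitrarily large $\lambda$.

The algorithm combines a cubical Sperner argument [13], Gomory–Hu trees [14], [15], and bisection along a known curve. The last idea also underlies the fast two-party protocols of [12]. The lower bound hides the equilibrium at the end of a path, as in [9]–[11], [16]. Its main difficulty is to carry such a path through an arbitrary network in which each player has one variable and one equation. Lemma 5 is in the spirit of the convex embeddings of [17].

Section II states the problem. Sections III and IV give the algorithm and its analysis, and Section V treats cost-value feedback. Section VI proves the lower bound. All lemmas are proved in the Appendix.

### A. Notations and Notions

The neighbors of $i$ in the interference graph form the set $N_I(i)$. We write $\tilde N(i)=N_I(i)\cup\{i\}$ and $\tilde N(S)=\bigcup_{i\in S}\tilde N(i)$. The set
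$$\partial S=\tilde N(S)\cap\tilde N(V\setminus S)$$
consists of the endpoints of the edges leaving $S$.

The *structural rank* of a matrix is the largest number of nonzero entries in distinct rows and columns. By König's theorem, it equals the least number of rows and columns covering all nonzero entries. The field with two elements is $\mathbb F_2$.

## II. Problem Statement

The players are $V=\{1,\dots,N\}$, with $N\ge2$. Player $i$ chooses $x_i\in[0,1]$ and has cost $J_i(x^i)$, where $x^i=(x_j)_{j\in\tilde N(i)}$.

**Assumption 1.** The interference graph $G_I$ is undirected, connected and known to all players.

**Assumption 2.** Each $J_i$ is convex and differentiable in $x_i$. The gradient $F_i=\nabla_{x_i}J_i$ satisfies $|F_i|\le1$ and is $1$-Lipschitz in the maximum norm.

Other bounds only rescale the accuracy $\epsilon\in(0,1]$.

**Definition 1.** A profile is an *$\epsilon$-Nash equilibrium* if no player can lower its cost by more than $\epsilon$ by changing its own action.

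By convexity, it suffices that
$$\operatorname{gap}_i(x):=\max_{y\in[0,1]}F_i(x^i)(x_i-y)\le\epsilon\qquad\text{for all }i.$$
Each $\operatorname{gap}_i$ is $2$-Lipschitz in the maximum norm. An *evaluation* gives player $i$ the value of $F_i$ at a point of its choice.

**Definition 2.** Let $\nu(S)$ be the structural rank of the submatrix of the adjacency matrix of $G_I$ with rows $\tilde N(S)$ and columns $\tilde N(V\setminus S)$. The *interference connectivity* is
$$\lambda=\max_{u\ne v}\ \min_{S:\ u\in S,\ v\notin S}\nu(S).$$

**Remark 1.** Every edge counted by $\nu(S)$ has an endpoint in $\partial S$, so $\nu(S)\le2|\partial S|$. Hence $\lambda$ is at most four times the largest number of edge-disjoint paths between two players. For example:

- Trees have $\lambda\le4$, and cacti have $\lambda\le8$.
- If all players but one have degree at most $d$, then $\lambda\le2d+2$.
- The graph consisting of $k$ disjoint paths of length two between two players has $\lambda\le4$. With paths of length three it has $\lambda\ge k$.

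The next lemma supplies the communication graph.

**Lemma 1.** There is a tree $G_C$ on $V$ with the following property. If deleting an edge of $G_C$ splits $V$ into $S$ and $V\setminus S$, then some set $C$ of at most $\lambda$ players contains $N_I(j)$ for every $j\in\partial S\setminus C$.

The tree need not be a subgraph of $G_I$. Its messages can be relayed over any connected network.

## III. Distributed Algorithm

Let $n=\lceil64N/\epsilon^2\rceil$. A *sign table* of player $i$ is a map $\sigma:\{0,\dots,n\}^{\tilde N(i)}\to\mathbb F_2$ that equals $0$ when $a_i=0$ and $1$ when $a_i=n$. At all other points, the *true* table equals $1$ exactly when
$$F_i(a/n)+\frac{\epsilon a_i}{4n}>0 .$$

An *index* on $U\subseteq V$ is a tuple $\omega=(a_j,o_j)_{j\in U}$ with $a_j\in\{0,\dots,n-1\}$ and $o_j\in V$. It describes the profile $a/n$ and the order in which its coordinates are raised by one grid step. For $U\supseteq\tilde N(i)$, put
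$$\omega^{i-}=(a_j+\mathbf 1_{o_j<i})_{j\in\tilde N(i)},\qquad \omega^{i+}=(a_j+\mathbf 1_{o_j\le i})_{j\in\tilde N(i)},$$
$$T_i^\sigma(\omega)=\sigma(\omega^{i-})+\sigma(\omega^{i+})\in\mathbb F_2 .$$
Player $i$ is *active* at $\omega$ if $T_i^\sigma(\omega)=1$ for its true table.

**Lemma 2.** For any sign tables $\sigma_1,\dots,\sigma_N$, we have $\sum_\omega\prod_iT_i^{\sigma_i}(\omega)=1$ in $\mathbb F_2$, where $\omega$ ranges over the indices on $V$.

**Lemma 3.** Let $i$ be active at $\omega$.

(i) $\operatorname{gap}_i(a/n)\le2/n+\epsilon/4$.

(ii) If $i$ is also active at $\omega'$, and $a_j=a'_j$ for all $j\in N_I(i)$, then $|a_i-a_i'|\le16/\epsilon$.

Root $G_C$ anywhere. Let $S_i$ be the subtree of $i$, and let $C_i$ be its set from Lemma 1. For the root, $\partial S_i=C_i=\emptyset$. A player is *light* if its degree is at most $\lambda$, and *heavy* otherwise. All arbitrary choices below follow a fixed common rule.

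**1- *Initialization Step.*** Each light player evaluates its true table and broadcasts it over $G_C$. Everyone can then compute the following objects.

- $Z$ is the set of indices on $V$ at which all light players are active. $Z_i$ is the set of their restrictions to $\partial S_i$.
- Each element of $Z_i$ is assigned one extension in $Z$. The values $(a_j)_{j\in C_i}$ of these extensions divide $Z_i$ into at most $n^\lambda$ *classes*.
- $\mathcal A_i$ is the affine hull over $\mathbb F_2$ of the functions
$$\tau\mapsto\sum_{\substack{\omega\text{ on }\tilde N(S_i)\\ \omega|_{\partial S_i}=\tau}}\ \prod_{j\in S_i}T_j^{\sigma_j}(\omega).\tag{1}$$
Here $\tau$ is an index on $\partial S_i$. Light players use their true tables, and heavy players range over *all* sign tables.

Initially all classes are unmarked.

**2- *Local Step.*** Player $i$ waits until each child $c$ has determined a function $\Theta_c\in\mathcal A_c$. Let $U_i=\tilde N(i)\cup\bigcup_c\partial S_c$, which contains $\partial S_i$. Player $i$ then repeats the following.

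(a) If some $\Theta_i\in\mathcal A_i$ vanishes on all unmarked classes of $Z_i$, stop. Send the list of marked classes to the parent, who can recompute $\Theta_i$.

(b) Otherwise, choose a function $R$ supported on the unmarked classes such that $\sum_\tau R(\tau)\Theta(\tau)=1$ for all $\Theta\in\mathcal A_i$. Let
$$\mathcal E=\Big\{\omega\text{ on }U_i:\ R(\omega|_{\partial S_i})\prod_c\Theta_c(\omega|_{\partial S_c})=1\Big\}.$$

(c) Find $\omega\in\mathcal E$ at which $i$ is active, by the bisection described in Section IV. Mark the class of $\omega|_{\partial S_i}$ and store $\omega$ as its *witness*.

**3- *Selection Step.*** The root selects its witness. A player that has selected $\omega$ tells each child $c$ the class of $\omega|_{\partial S_c}$, and the child selects the witness of that class. Each player $i$ plays the value $a_i/n$ from its selected witness.

## IV. Convergence to an Approximate Nash Equilibrium

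**Theorem 1.** Under Assumptions 1 and 2, the algorithm terminates at a profile $x$ with $\operatorname{gap}_i(x)\le\epsilon$ for all $i$. Each player makes at most $(65N/\epsilon^2)^{\lambda+2}$ evaluations, and each link of $G_C$ carries at most that many bits.

*Proof.*

***Procedure:*** *We show that each pass of the local step is possible and needs few evaluations. We then show that the witnesses fit together up to a small error.*

If (a) fails, the restriction of $\mathcal A_i$ to the unmarked classes is an affine space that misses $0$. Some linear functional equals $1$ on this space, so $R$ exists.

The sets $\tilde N(S_c)\setminus\partial S_c$ are disjoint from each other and from $U_i$. Summing over their coordinates first expresses (1) as a multilinear function of the children's functions. Thus
$$\tau\mapsto\sum_{\substack{\omega\text{ on }U_i\\ \omega|_{\partial S_i}=\tau}}T_i^\sigma(\omega)\prod_c\Theta_c(\omega|_{\partial S_c})$$
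belongs to $\mathcal A_i$. This holds for the true $\sigma$ if $i$ is light, and for every $\sigma$ if $i$ is heavy. Pairing with $R$ gives
$$\sum_{\omega\in\mathcal E}T_i^\sigma(\omega)=1.\tag{2}$$

A light player can therefore perform (c) without further evaluations. For a heavy player, form a graph on $\{0,\dots,n\}^{\tilde N(i)}$ by joining $\omega^{i-}$ to $\omega^{i+}$ for each $\omega\in\mathcal E$. This graph has a path from the face $a_i=0$ to the face $a_i=n$. Otherwise, the table that is $0$ exactly at the points reachable from the first face would violate (2).

The true table differs at the two ends of this path. Bisection along a simple such path finds an edge on which it changes, using at most $N\lceil\log_2(n+1)\rceil$ evaluations. This performs (c). Every pass marks a new class, so there are at most $n^\lambda$ passes.

Next, let $\omega$ be a witness of $i$. We claim that each $\omega|_{\partial S_c}$ lies in a marked class of $Z_c$. Since $\omega|_{\partial S_i}\in Z_i$, it extends to $\tilde N(V\setminus S_i)$ with all light players outside $S_i$ active. Since $\Theta_c(\omega|_{\partial S_c})=1$, formula (1) shows that $\omega|_{\partial S_c}$ extends to $\tilde N(S_c)$ with all light players of $S_c$ active.

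These extensions agree with $\omega$ and with each other wherever they overlap, and $i$ is active at $\omega$. They therefore combine into an element of $Z$. Hence $\omega|_{\partial S_c}\in Z_c$, and its class is marked because $\Theta_c$ vanishes on unmarked classes.

At the root, Lemma 2 gives $Z\ne\emptyset$ and $\mathcal A_i=\{1\}$. The root thus obtains a witness, and the selection step is well defined.

By Lemmas 1 and 3(ii), two indices in one class have $a$-coordinates within $16/\epsilon$ of each other. If $j\in\tilde N(i)$, then $j\in\partial S$ for every edge of $G_C$ on the path from $i$ to $j$, where $S$ is either side of that edge. So $x_j$ is within $16N/(\epsilon n)$ of its value in the selected witness of $i$. Lemma 3(i) gives
$$\operatorname{gap}_i(x)\le\frac2n+\frac\epsilon4+\frac{32N}{\epsilon n}\le\epsilon .$$

Finally, a light player makes at most $(n+1)^{\lambda+1}$ evaluations, and a heavy player at most $n^\lambda N\lceil\log_2(n+1)\rceil$. A link carries at most $N(n+1)^{\lambda+1}+2n^\lambda$ bits. Each of these is at most $(n+1)^{\lambda+2}$, and $n+1\le65N/\epsilon^2$. ∎

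**Remark 2.** The local computation is finite but may be very large. Polynomial time cannot be expected for all graphs of bounded $\lambda$, since the problem is already PPAD-hard at degree three [8].

## V. Non-Model-Based Approach

Suppose, as in [1], that player $i$ can obtain only values of $J_i$ at chosen points.

**Theorem 2.** Under Assumptions 1 and 2, an $\epsilon$-Nash equilibrium can be found over $G_C$ with at most $2(260N/\epsilon^2)^{\lambda+2}$ exact cost values per player.

*Proof.* Let $c=\epsilon/2$ and
$$\tilde F_i(x^i)=\frac{J_i((1-c)x_i+c,\,x^i_{-i})-J_i((1-c)x_i,\,x^i_{-i})}{c}.$$
This is an average of values of $F_i$. It is nondecreasing in $x_i$, satisfies the bounds of Assumption 2, and is within $c$ of $F_i$. Apply Theorem 1 to $\tilde F$ with accuracy $\epsilon/2$. ∎

## VI. Lower Bound on the Number of Evaluations

**Theorem 3.** Let $G_I$ satisfy Assumption 1 and have $\lambda>108$. There is $c>0$, depending on $G_I$, such that the following holds for all sufficiently small $\epsilon$. Any algorithm that finds an $\epsilon$-Nash equilibrium with probability at least $2/3$ in every game satisfying Assumption 2 needs at least $c\,\epsilon^{1-\lambda/108}$ evaluations in the worst case. The algorithm may be centralized and may evaluate both gradients and costs.

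**Corollary 1.** Under Assumptions 1 and 2, a number of evaluations polynomial in $N$ and $1/\epsilon$ suffices on a family of interference graphs if and only if $\lambda$ is bounded on the family.

In the construction, only two players $u$ and $v$ have secret costs. The other players confine the equilibria to a surface with many sheets over the plane of these two actions. The secret gradients vanish together only at the end of a random path of sheets.

Constants in $O(\cdot)$ depend only on $G_I$. In particular, they do not depend on the path or on the parameters $\ell,K,\delta$ below.

### A. A Subnetwork Joining Two Players

A *node* is a set of players that is connected in $G_I$. Player $i$ *sees* a node if the node meets $\tilde N(i)$. A family of disjoint nodes defines a graph $H$, in which two nodes are adjacent if an edge of $G_I$ joins them.

**Lemma 4.** There are players $u\ne v$ and a family of disjoint nodes, including $\{u\}$ and $\{v\}$, such that $H$ is 2-connected and has $k\ge\lambda/18-2$ *chains*. A chain is a sequence of nodes with at least two players each. Player $u$ sees its first node and $v$ sees its last. Any two consecutive nodes are seen by a common player, other than $u$ and $v$, who belongs to a node. No node occurs twice in the chains.

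We call $u,v$ the *terminals* and the other nodes *public*. Since $k\ge4$, both terminals have degree at least four in $H$.

**Lemma 5.** There are distinct numbers $\beta_w\in[0,1]\setminus\{\frac12\}$, with $\beta_u=0$ and $\beta_v=1$, and a matrix $M$ indexed by the nodes, such that:

(i) $M\mathbf 1=M\beta=0$, and any $|H|-2$ rows are linearly independent;

(ii) a public row has diagonal entry $1$, negative entries at the neighbors, and zeros elsewhere;

(iii) a terminal row is supported on the neighbors, so its diagonal entry is zero.

Put $b_w=(1-\beta_w,\beta_w)$ and $\mathbf n_w=b_w/|b_w|$. The kernel of $M$ consists of the vectors $(b_w^Tz)_w$ with $z\in\mathbb R^2$. By (i), there are $\xi_w\in\mathbb R^2$ such that, for every vector $h$,
$$\big((Mh)_u,(Mh)_v\big)=\sum_{w\text{ public}}\xi_w\,(Mh)_w.\tag{3}$$
Set $\xi_u=(1,0)$ and $\xi_v=(0,1)$. Any two of the vectors $\xi_w$ are independent, since a nonzero vector orthogonal to both would give a relation among the other $|H|-2$ rows.

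Let $r=\lfloor k/3\rfloor\ge\lambda/54-4/3$, and keep $3r$ chains. Their nodes are called *copies* and form the set $Y$. Two consecutive copies form a *link*. Let $Y_u$ be the set of first copies and $Y_v$ the set of last copies.

### B. A Surface and a Hidden Path

Let $\ell\ge3$ be odd. The *digit* of $t\in\mathbb R$ is the nearest $a\in\{0,\dots,\ell-1\}$. The *folds* $\frac12,\frac32,\dots,\ell-\frac32$ have two digits. The function $\phi(t)=2(-1)^a(t-a)$ is continuous. Define
$$\Sigma=\{(z,t)\in[-3,3]^2\times\mathbb R^Y:\ \phi(t_y)=\mathbf n_y^Tz\text{ for all }y\in Y\}.$$
For $a\in\{0,\dots,\ell-1\}^Y$, *sheet* $a$ is the part of $\Sigma$ where each $t_y$ has digit $a_y$. On it,
$$t_y=a_y+(-1)^{a_y}\mathbf n_y^Tz/2.\tag{4}$$

A *label* is a point of the grid $\{0,\dots,\ell-1\}^{3r}$, with one coordinate per chain. Split the coordinates into a clock and two registers, numbered $0$ and $1$, with $r$ coordinates each.

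Let $q=\ell^r$, and let $c_0=0,c_1,\dots,c_{q-1}$ be a Hamiltonian path of the clock grid. Let $\zeta_{-1}=\zeta_0=0$, and let $\zeta_1,\dots,\zeta_q$ be independent uniform register values. The hidden path starts at label $0$. While the clock shows $c_i$, register $i\bmod2$ holds $\zeta_i$, and the other register moves from $\zeta_{i-1}$ to $\zeta_{i+1}$ along a fixed shortest path. Then the clock advances, or the path ends if $i=q-1$.

The sheet of a label $\alpha$ gives digit $\alpha_p$ to every copy in chain $p$. Between the sheets of $\alpha$ and $\alpha+e_p$, insert those obtained by raising the copies of chain $p$ one at a time, starting next to $u$. The hidden path then becomes a sequence of distinct sheets $a^0=0,a^1,\dots,a^L$.

*Step* $j$, from $a^{j-1}$ to $a^j$, changes the digit of one copy $y$ between some $m$ and $m+1$. Its two sheets meet over the line $d_j^Tz=1$, where $d_j=(-1)^m\mathbf n_y$. Set $d_0=-(1,1)/\sqrt2$. Consecutive directions differ, because the sheets are distinct and $\beta_y\ne\frac12$.

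Fix $\gamma\in(0,1/40)$ with $|\mathbf n_y^T\mathbf n_{y'}|\le1-20\gamma$ for all $y\ne y'$. Around each direction $\pm\mathbf n_y$ and $d_0$, take a closed cone of half-angle at most $\gamma/2$. Make the cones so narrow that, apart from the origin, they are disjoint and lie in the open first and third quadrants. The cone of $d_0$ is the *source cone*.

For $\arg z\in[0,2\pi)$, let $\vartheta_d(z)$ equal $0$ before the cone of $d$, rise linearly in the angle across it, and equal $2\pi$ after it. Let $\varrho(z)=\min\{1,4|z|\}$. Identifying $\mathbb R^2$ with $\mathbb C$, define
$$\Psi^j=(1+\mathrm i)\exp\!\big(\mathrm i(-1)^j\varrho\,(\vartheta_{d_j}-\vartheta_{d_{j+1}})\big)\quad(j<L),$$
$$\Psi^L=(1+\mathrm i)\,\varrho\,\exp\!\big(\mathrm i(-1)^L\vartheta_{d_L}\big).$$
These functions are $O(1)$-Lipschitz. For $|z|\ge\frac14$, the functions $\Psi^{j-1}$ and $\Psi^j$ agree on and near the cone of $d_j$.

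Let $\mathcal R\subset\Sigma$ consist of the points of each sheet $a^j$ lying over the disc $|z|\le\frac14$, over the cone of $d_j$, or, if $j<L$, over the cone of $d_{j+1}$. Define $\Psi=(\Psi_u,\Psi_v)$ to be $\Psi^j(z)$ at these points and $(1,1)$ outside $\mathcal R$. Then $\Psi=\Psi^j$ on the whole sheet $a^j$. Moreover, $|\Psi|=\sqrt2$ except over the disc on the last sheet.

### C. Recognizing the Path from the Terminals

A terminal need not see the interior of the chains. It will check the interior through one additional number.

Let $\Delta(t)$ be the distance from $t$ to the folds, and let $a$ be the digit of $t$. With $[\cdot]_0^1$ denoting projection onto $[0,1]$, define the *parities*
$$\operatorname{par}_u(t)=(-1)^a[\Delta(t)/\gamma-1]_0^1,\qquad \operatorname{par}_v(t)=(-1)^a[\Delta(t)/\gamma-5]_0^1.$$
The two functions are fractional at different distances from a fold. This allows one terminal to check the chains while the other cannot.

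Let $D(t)$ equal the digit when $\Delta(t)\ge\gamma$, and interpolate linearly across each fold. For a link $e=(y,y')$, with $y$ first in its chain, let
$$g_e(t)=\min\big\{1,\ \operatorname{dist}\big(D(t_y)-D(t_{y'}),[0,1]\big)\big\}.$$
This vanishes on $\mathcal R$.

Let $(c_{u,e},c_{v,e})$ be a nonzero multiple of $\xi_w$, where $w$ is a public node with a player who sees both copies of $e$. Both entries are nonzero. Choose the signs so that $c_{u,e}<0$. Choose the magnitudes to decrease so fast that, for each $s\in\{u,v\}$, we have $\sum_e|c_{s,e}|\le\frac14$ and no nonempty subfamily of the $c_{s,e}$ sums to zero. Number the copies $\#y=0,1,\dots$, and put
$$\Gamma_s(t)=\sum_{y\in Y}3^{\#y}\operatorname{par}_s(t_y)+\sum_ec_{s,e}\,g_e(t).$$

We can write
$$(\Gamma_u,\Gamma_v)=\sum_w\xi_wf_w,\tag{5}$$
where each term of $f_w$ depends only on copies seen by a single member of $w$. The link terms already have this form. The parity term of $y$ is expanded in the basis $\xi_y,\xi_w$, for any neighbor $w$ of $y$. All terms are $O(1)$ and $O(1)$-Lipschitz.

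For $x=(z,t)\in\Sigma$, let $\pi_s(x)=(z,(t_y)_{y\in Y_s},\Gamma_s(t))$. For a large constant $K$, define the $K$-Lipschitz function
$$E_s(p)=\min\Big\{1,\ \min_{x'\in\mathcal R}\big[\Psi_s(x')+K\|p-\pi_s(x')\|_\infty\big]\Big\}.$$

**Lemma 6.** For sufficiently large $K$ and every $x=(z,t)\in\Sigma$, the estimate
$$E_s(\pi_s(x))=\min\{1,\Psi_s(x)\}+O(1/K)\tag{6}$$
holds for at least one terminal $s$. It holds for both if $x\in\mathcal R$ or $|z|\ge2$.

### D. The Game

We first use unnormalized actions. Each node $w$ has a function $h_w$ and an interval $I_w$, and each member $j$ of $w$ chooses $t_j\in I_w$.

For a copy, $h_y=|b_y|\phi$. For any other node, $h_w$ is the identity. Terminals have $I_w=[-3,3]$, and public nodes have $I_w=h_w^{-1}([-4,4])$. A player reads a node that it sees through the action of one fixed member in its closed neighborhood. Write $h$ for the vector of values $h_w(t_w)$.

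Let $\delta>0$ be small. For a public node $w$, distribute the terms of
$$\Phi_w=(Mh)_w-\sqrt\delta\,f_w$$
among members who can read them. If member $j$ receives the sum $\varphi_j$, set
$$F_j=\varphi_j+\frac1\delta\sum_{j'\in w\cap N_I(j)}(t_j-t_{j'}).\tag{7}$$

Terminal $s$ fixes two neighboring nodes and computes $\hat z_s$ from their equations $b_w^T\hat z_s=h_w$. Its gradient is
$$F_s=E_s\big(\hat z_s,\ (t_y)_{y\in Y_s},\ (Mh)_s/\sqrt\delta+f_s\big).\tag{8}$$
Players outside all nodes have $F_j=0$.

Every $F_j$ is nondecreasing in the player's own action. In a node with several players, the last term of (7) dominates when $\delta$ is small. A public singleton has slope $1$. A terminal's gradient does not depend on its own action.

Call a profile *stationary* if every player satisfies two conditions: $F_j\le\delta$ unless $t_j$ is within $\delta$ of its lower end, and $F_j\ge-\delta$ unless $t_j$ is within $\delta$ of its upper end.

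**Lemma 7.** For small $\delta$ and any stationary profile, there is $x=(z,t)\in\Sigma$ whose coordinates are within $O(\sqrt\delta)$ of the actions of the terminals and of the members of the copies. The argument of $E_s$ in (8) is $\pi_s(x)+O(\sqrt\delta)$.

*Proof of Theorem 3.*

***Procedure:*** *We show that every stationary profile reveals the end of the hidden path. We then normalize the game and bound the number of evaluations needed to find that end.*

Fix $K$ large and then $\delta$ small, independently of $\ell$. Write $o(1)$ for $O(1/K+K\sqrt\delta)$. Take a stationary profile and its point $x$ from Lemma 7, and suppose that $|\Psi(x)|=\sqrt2$.

By Lemma 6, some terminal has $|F_s|\ge1-o(1)$. So $z$ is within $o(1)$ of the boundary of the square, and (6) holds for both terminals.

If $z$ is outside the source cone, then $\Psi=(1,1)$. Stationarity forces $z=(-3,-3)+o(1)$, which is inside that cone, a contradiction.

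If $z$ is in the source cone, then $\mathbf n_y^Tz<-1$ for all $y$, so $x$ is on sheet $0$. Both coordinates of $z$ are negative, so stationarity gives $\Psi_u,\Psi_v\ge-o(1)$. When $z_1\le z_2$, we have $\arg\Psi\in[\pi/4,5\pi/4]$, and therefore $\Psi_v\ge1$. This forces $z_2=-3+o(1)$, and hence $z=(-3,-3)+o(1)$. There $\Psi=(-1,-1)+o(1)$, a contradiction. The case $z_2\le z_1$ is symmetric.

Thus $x$ lies on the last sheet with $|z|<\frac14$. By (4), rounding the actions reveals $\zeta_q$.

Now map each action interval affinely onto $[0,1]$, and divide all gradients by $C\ell$ for a large constant $C$ depending on $G_I$. With $J_j=\int_0^{x_j}F_j$, Assumption 2 holds.

If $F_j\ge2\sqrt\epsilon$ and $x_j\ge2\sqrt\epsilon$, then player $j$ gains at least $2\epsilon$ by lowering its action by $2\sqrt\epsilon$. The symmetric statement holds at the upper end. So every $\epsilon$-Nash equilibrium is stationary when $2\sqrt\epsilon\le\delta/(C\ell)$. Take the largest odd $\ell$ satisfying this inequality, so that $\ell=\Theta(\epsilon^{-1/2})$.

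Consider an oracle that accepts a *guess* $(i,\zeta)$ and says whether $\zeta=\zeta_i$. If the guess is correct, it also reveals all $\zeta_{i'}$ with $i'\le i+1$. One guess determines whether a label lies on the path and, if so, its predecessor and successor.

Only the terminals' costs depend on the path. The value $E_s(p)$ depends only on those $x'\in\mathcal R$ with $\|p-\pi_s(x')\|_\infty\le3/K$. The sign $(-1)^j$ in $\Psi^j$ is determined by the digit sum of $a^j$. Hence $3^{3r}$ guesses simulate one evaluation of $F_s$, or of $J_s=x_sF_s$.

Suppose that at most $q/4$ guesses are made, counting the final answer for $\zeta_q$. A guess at an unrevealed value succeeds with conditional probability at most $4/(3q)$. So with probability at least $2/3$, no such guess succeeds. In that event each guess reveals at most one new value, $\zeta_q$ stays unrevealed, and the final answer is wrong.

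The algorithm therefore needs $\Omega(q)=\Omega(\epsilon^{-r/2})$ evaluations, and $r/2\ge\lambda/108-1$. ∎

## VII. Conclusions

For convex graphical games with scalar actions and Lipschitz gradients, the exponent of $1/\epsilon$ in the query complexity lies between $\lambda/108-1$ and $2\lambda+4$ on every connected interference graph. Sparse interference can thus replace monotonicity, at polynomial query cost, exactly when $\lambda$ is bounded. We have not optimized the constants. Vector actions and a matching lower bound on communicated bits are not treated here.

## Appendix

*Proof of Lemma 1.* Replace the nonzero entries of the adjacency matrix by independent indeterminates, so that structural ranks become ranks. For row sets $I,I'$ and column sets $J,J'$ of any matrix [18],
$$\operatorname{rk}(I,J)+\operatorname{rk}(I',J')\ge\operatorname{rk}(I\cap I',J\cup J')+\operatorname{rk}(I\cup I',J\cap J').$$
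The map $\tilde N$ is monotone and preserves unions, so $\nu$ is submodular. It is also symmetric.

Every symmetric submodular function has a Gomory–Hu tree [14], [15]. This is a tree on $V$ in which the cut defined by each edge $ij$ minimizes the function among all cuts separating $i$ from $j$. So each such cut has $\nu(S)\le\lambda$.

By König's theorem, a set $C$ of at most $\lambda$ players meets every edge between $\tilde N(S)$ and $\tilde N(V\setminus S)$. Every edge incident to $\partial S$ is of this kind. ∎

*Proof of Lemma 2.* If no $o_j$ equals $i$, the $i$th factor vanishes. So only permutations $o$ contribute, and these indices are the simplices of Kuhn's triangulation of $[0,n]^N$. Order the vertices of each simplex coordinatewise. The sum is then the cup product $\mathrm d\sigma_1\smile\dots\smile\mathrm d\sigma_N$ evaluated on the cube, where $\mathrm d$ is the coboundary over $\mathbb F_2$.

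Replace $\sigma_i$ by another table $\sigma_i+f$. The product changes by the coboundary of the cochain in which $f$ replaces $\mathrm d\sigma_i$. This cochain vanishes on the boundary of the cube. Indeed, $f=0$ on the faces $a_i\in\{0,n\}$, and each other $\sigma_j$ is constant on each face $a_j\in\{0,n\}$. By Stokes' formula, the sum is unchanged.

We may therefore take $\sigma_i=\mathbf 1_{a_i=n}$ for all $i$. Then only the index with $a_i=n-1$ and $o_i=i$ for all $i$ contributes. ∎

*Proof of Lemma 3.* Let $\hat F=F_i+\epsilon x_i/4$, which is $2$-Lipschitz and bounded by $2$ in absolute value. Let $x=a/n$. The true table takes both values on the grid cell at $a$. Hence
$$\hat F(x)\le2/n\ \text{ unless }a_i=0,\qquad \hat F(x)\ge-2/n\ \text{ unless }a_i=n-1.$$
So $\hat F(x)(x_i-y)\le2/n$ for all $y\in[0,1]$, which gives (i).

For (ii), let $a_i>a_i'$. Then $\frac\epsilon4(x_i-x_i')\le\hat F(x)-\hat F(x')\le4/n$. ∎

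*Proof of Lemma 4.* Let $u,v_0$ attain the maximum in Definition 2. Form a digraph on the players and two extra vertices $y^-,y^+$ for each player $y$. It has arcs $w\to y^-$ and $y^+\to w$ for $y\in\tilde N(w)$, and arcs $y^-\to y'^+$ for $y'\in N_I(y)$.

Suppose that a set of extra vertices separates $v_0$ from $u$, and let $S$ be the set of players still reachable from $u$. The separating set covers the submatrix defining $\nu(S)$, so it has at least $\lambda$ elements. By Menger's theorem, there are $\lambda$ paths from $u$ to $v_0$ with no common extra vertex.

If one of these paths uses $y^-\to y'^+$, call $y,y'$ *carriers*, and *partners* of each other. Each player is a carrier at most twice. Inserting the player $y$ between $y^-$ and $y'^+$ turns each path into an alternating sequence of players and carriers. Each carrier lies in the closed neighborhoods of the two players beside it.

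Let $B$ be the block of $G_I$ containing the first edge of a shortest path from $u$ to $v_0$. Let $\rho(j)$ be the vertex of $B$ nearest to $j$, and let $v=\rho(v_0)\ne u$. Apply $\rho$ to the players in the sequences. The two players beside a carrier outside $B$ become equal, so that carrier can be deleted. We obtain $\lambda$ alternating sequences from $u$ to $v$ inside $B$. Thus $|B|\ge\lambda/2$, and $B$ is 2-connected.

Let $P_0$ be a longest cycle of $B$. It has at least four vertices. Repeatedly add a longest path $P_j$ with distinct ends in the current subgraph and interior outside it, as long as the interior has at least two vertices. The result is a 2-connected *core*. The remaining vertices of $B$, called *lone*, are pairwise nonadjacent. Indeed, a larger remaining component would be joined to the core by two disjoint edges, which would give another such path.

Cut $P_0$ and the interiors of the other $P_j$ into segments of two or three consecutive vertices. Deleting two or three consecutive vertices of a segment leaves the core connected. To see this, let them form $X\subset P_j$. Then $(P_0\cup\dots\cup P_j)\setminus X$ is connected. No later path has both ends in $X$, since it could have been used to lengthen $P_j$.

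For the same reason, no lone vertex is adjacent to two consecutive vertices of a $P_j$. So if a lone vertex $y$ has all its neighbors in $B$ within one segment, that segment is a triple $q_1q_2q_3$ and the neighbors are $q_1,q_3$. Replace each such triple by $\{q_1,q_2\}$ and $\{q_3,y\}$, using one such $y$. Call the resulting sets *groups*.

Each lone carrier not yet in a group now chooses a partner. If the partner is in the core, the carrier joins the partner's group. Otherwise the partner is outside $B$, and the two form a new group. These groups are disjoint, because a vertex outside $B$ has at most one neighbor in $B$.

Every group is connected and has between two and nine players. It therefore contains carriers of at most $18$ sequences. Apply Menger's theorem to the bipartite graph joining the players of $B$ to the groups they see. This gives at least $\lambda/18$ simple paths from $u$ to $v$ with no common group.

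Dissolve the groups containing $u$ or $v$, and discard the at most two paths that use them. The remaining paths give the chains. The nodes are the remaining groups and the singletons of all other vertices of $B$.

After any node is deleted, the rest of the core is connected and every lone vertex has a neighbor in it. Hence $H$ is 2-connected. ∎

*Proof of Lemma 5.* Let $S_w$ be the permitted support of row $w$. For every nonempty set $J$ of at most $|H|-2$ nodes,
$$\Big|\bigcup_{w\in J}S_w\Big|\ge|J|+2.$$
Indeed, $J$ has at least two outside neighbors. The union omits a member of $J$ only if that member is a terminal with no neighbor in $J$. In that case $J$ has at least four outside neighbors.

Fix $J$ with $|J|=|H|-2$. By Hall's theorem, a generic matrix with rows $J$ and these supports has all maximal minors nonzero. Its kernel is two-dimensional, and no nonzero kernel vector vanishes at two nodes. After rescaling the columns, the kernel is spanned by $\mathbf 1$ and a vector with distinct entries.

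Consider all pairs $(\beta,M)$ with distinct $\beta_w$, the permitted supports, and $M\mathbf 1=M\beta=0$. They are rationally parametrized by $\beta$ and all but two entries of each row. We have just shown that the Gram determinant of the rows $J$ is not identically zero. So all these determinants are nonzero for generic parameters.

A 2-connected graph has an ordering from $u$ to $v$ in which every other node has both an earlier and a later neighbor [19]. If $\beta$ increases in this order, each public $\beta_w$ is a convex combination of its neighbors' values with all weights positive. The ordering of $\beta$ and the signs in (ii) therefore hold on a nonempty open set of parameters.

Choose a generic point of this set, so that also $2\beta_w\ne\beta_u+\beta_v$ for all $w$. Then normalize $\beta$ and the public rows. ∎

*Proof of Lemma 6.* Call $x'=(z',t')\in\mathcal R$ a *match* for $s$ if $\|\pi_s(x)-\pi_s(x')\|_\infty\le3/K$. Only a match can bring $E_s(\pi_s(x))$ below $1$. Also, $E_s(\pi_s(x))\le\min\{1,\Psi_s(x)\}$ always holds. So (6) follows if every match satisfies $\Psi(x')=\Psi(x)+O(1/K)$.

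This is so when $x,x'$ lie on a common sheet of the path. It is also so when $|z|>\frac12$, the point $z'$ is in the cone of a step, and both points lie on the sheets of that step.

On $\Sigma$, either $\Delta(t_y)=(1-|\mathbf n_y^Tz|)/2$ or $\Delta(t_y)>\frac12$. Suppose that $x'$ lies over the cone of a step that changes $y$. Then $z'$ is within $\gamma$ of the segment from $0$ to $\pm\mathbf n_y$, so every other copy has $\Delta\ge9\gamma$ at both points.

*Case 1: $|z|\le\frac12$, and $s$ is either terminal.* All parities are $\pm1$ at both points. The link terms of $\Gamma_s$ total at most $\frac14$ in absolute value. By uniqueness of balanced ternary expansions, the parities at $x$ and $x'$ agree.

The digits of each copy $y$ thus differ by an even integer $2\kappa_y$. For a link $e=(y,y')$,
$$D(t_y)-D(t_{y'})\in2(\kappa_y-\kappa_{y'})+[0,1].\tag{9}$$
So $g_e(t)$ is $1$ if $\kappa_y\ne\kappa_{y'}$, and $0$ otherwise. No nonempty subfamily of the $c_{s,e}$ sums to zero, so for large $K$ all $g_e(t)$ vanish. Thus $\kappa$ is constant on each chain. It is zero on $Y_s$, so the sheets coincide.

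*Case 2: $|z|>\frac12$, and $x'$ lies over the cone of a step changing $y$ between $m$ and $m+1$.* If $|z|\le1-7\gamma$, take $s=u$. All $u$-parities are $\pm1$, and the argument of Case 1 applies.

Otherwise take $s=v$. Then $\Delta(t'_y)<5\gamma$, and $\Delta(t_y)$ is either below $5\gamma$ or above $\frac12$. All $v$-parities lie in $\{0,\pm1\}$, so they again agree. Hence $t_y$ is near a fold $m+\frac12+2\kappa_y$, and $D(t_y)\in2\kappa_y+[m,m+1]$.

At $x'$, the earlier copies of this chain have digit $m+1$ and the later ones have digit $m$. So (9) still holds, and again $\kappa=0$. Thus $x$ lies on one of the two sheets of the step.

*Case 3: $|z|>\frac12$, and $x'$ lies over the source cone.* Take $s=u$. All $t'_y\le0$, so
$$\sum_y3^{\#y}\big(1-\operatorname{par}_u(t_y)\big)+\sum_e|c_{u,e}|\,g_e(t)\le3/K.$$
Every parity at $x$ is therefore positive, so every $D(t_y)$ is an even digit. Every $g_e(t)$ is below $1$, so the digits are constant on each chain. They are zero on $Y_u$, so $x$ is on sheet $0$.

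When $|z|>\frac12$, at most one cone comes within $O(1/K)$ of $z$. Cases 1–3 therefore prove (6) for at least one terminal. The last two cases apply to both terminals.

*Case 4: $|z|\ge2$.* A match must lie over the source cone. Then $\mathbf n_y^Tz<-1$ for all $y$, which puts $x$ on sheet $0$.

*Case 5: $x\in\mathcal R$ and $|z|>\frac12$.* Both points lie over the same cone. If it is the source cone, both are on sheet $0$. Otherwise, the cone determines the changing copy $y$ and the parity of $m$.

The copies in $Y_s\setminus\{y\}$ are far from the folds, so they have equal digits at $x$ and $x'$. If $y\in Y_s$, then $t_y\in[m,m+1]$ and the parity of $m$ determine $m$, even with an error of $3/K$. These data determine the edge of the label grid, and $y$ determines the step along it. So both points belong to the same step. ∎

*Proof of Lemma 7.* Sort the actions within a public node, and suppose that two consecutive ones differ by $g>\delta$. The players above this gap are not near the lower end. Summing (7) over them gives $g/\delta\le O(1)$. So all actions in a node $w$ are within $O(\delta)$ of one value $t_w$.

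Summing (7) over the whole node shows that $\Phi_w\ge-O(\delta)$ unless $t_w$ is within $O(\delta)$ of its upper end. In that exceptional case $h_w\ge4-O(\delta)$, so $(Mh)_w\ge-O(\delta)$ by Lemma 5(i) and (ii). The lower end is symmetric. Hence $(Mh)_w=O(\sqrt\delta)$ for all public $w$.

By Lemma 5(i), it follows that $h_w=b_w^T\bar z+O(\sqrt\delta)$, where $\bar z=(t_u,t_v)$. So $|h_w|\le3+O(\sqrt\delta)$, and no public node is near an end. Therefore $\Phi_w=O(\delta)$. Equations (3) and (5) now give
$$(Mh)_s/\sqrt\delta+f_s=\Gamma_s(t)+O(\sqrt\delta).$$
We also have $\hat z_s=\bar z+O(\sqrt\delta)$.

Finally, $\phi(t_y)=\mathbf n_y^T\bar z+O(\sqrt\delta)$ for every copy. Shrink $\bar z$ by a factor $1+O(\sqrt\delta)$ to obtain $z$ such that each $\mathbf n_y^Tz$ is a value of $\phi$ at a point with the same digit as $t_y$. Formula (4) then gives the required point of $\Sigma$. ∎
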